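# One-Step Corrected Higher Order Spline Highly Adaptive Lasso: Asymptotic Normality at Every Point and Sharp Uniform Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for a $d$-variate regression function with bounded $k$-th order sectional variation norm, $k\ge1$, from $n$ i.i.d. observations. Van der Laan (2023) derived pointwise normal limits and a uniform rate for the $k$-th order spline highly adaptive lasso (HAL) from assumptions on the selected knots and on several remainders. We add a one-step correction, whose weights are a second HAL fit, and dispense with these assumptions.

With slight undersmoothing, the corrected estimator is asymptotically normal at every point, uniformly over the smoothness class. Gaussian multipliers give valid simultaneous confidence bands. With suitable bandwidths, its pointwise and supremum norm rates are
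$$\{(\log n)^{d-1}/n\}^{k/(2k+1)}\quad\text{and}\quad\{(\log n)^{d}/n\}^{k/(2k+1)}.$$
We prove that both are minimax, including the powers of $\log n$. On interior rectangles, for all $k$ and $d$, we determine the asymptotic variance and the leading constant of the band's critical value exactly, and the minimax supremum norm constant within a factor two. The lower bounds also show that no estimator attains, throughout this class, the faster uniform rate $n^{-(k+1)/(2k+3)}$ used in the HAL literature.

## 1 Introduction

We observe $n$ independent copies of $O=(X,Y)$, with $X\in[0,1]^d$, and seek confidence intervals and bands for $Q_0(x)=E(Y\mid X=x)$. We assume that $Q_0$ lies in the class $D^{(k)}_M$ of functions with $k$-th order sectional variation norm at most $M$. Such a function is a mixture of tensor product splines whose coefficients have $L_1$-norm at most $M$. Least squares over this class is the $k$-th order spline HAL-MLE.

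In $L^2$ the rate is $n^{-(k+1)/(2k+3)}$ up to logarithms. See Mammen and van de Geer (1997) for $d=1$, Bibaut and van der Laan (2019) for $k=0$, and Ki et al. (2024) for $k=1$. Inference is harder, because the variation norm can concentrate at the point of interest.

Van der Laan (2023, Section 8) obtained pointwise asymptotic normality, and the same rate in supremum norm, under five assumptions A0–A4. They require that $J$ selected splines approximate $Q_0$ uniformly within $J^{-(k+1)}$, up to logarithms, and that several remainders are negligible. The power of $\log n$ was left unspecified, and the validity of a band based on estimated correlations was left as a conjecture. Hou et al. (2026) and Rodriguez et al. (2026) extend this analysis to densities and dose-response curves under the same approximation condition.

That condition is supported by Theorem 2 of van der Laan (2023), which asserts it for the whole class with fixed knots. The assertion is incorrect. For $d=k=1$, any $J$ knots leave a gap of length at least $1/(J+1)$. If $u$ is its midpoint, then $(y-u)_+$ has approximation error at least $1/\{8(J+1)\}$. Indeed, for $d=1$ the minimax exponent in supremum norm is known to be $k/(2k+1)$ (Donoho et al., 1995).

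This leaves two questions. Is inference possible at every point from membership in $D^{(k)}_M$ alone? What are the optimal rates and constants in dimension $d$? In this article we answer the first with a corrected HAL estimator, and for the second we find the exact rates and nearly matching constants.

Several ingredients come from earlier work.

- The correction uses minimax linear weights (Donoho, 1994a; Armstrong and Kolesár, 2018) in augmented form (Hirshberg and Wager, 2021). They are computed by a lasso for the Riesz representer (Chernozhukov et al., 2022).
- Obtaining supremum norm constants from an optimal recovery problem follows Donoho (1994b).
- Theorem 1(a) is a nonperiodic relative of Temlyakov's hyperbolic cross estimates; see Dũng et al. (2018).
- Concave majorants describe maxima in Derrida's generalized random energy model (Bovier and Kurkova, 2004). Bolthausen and Kistler (2006) treat a nonhierarchical version.
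- Our lower bound uses truncated second moments (Ingster and Suslina, 2003). Bilyk et al. (2026) also group pairs of points by the box they span, in a second moment bound for hyperbolic Gaussian sums.

Our contribution is the sharp asymptotic solution of the recovery problem for $D^{(k)}_M$, the resulting description of the weights and of the maximal error, and the statistical theorems that follow.

### 1.1 Organization of article

Section 2 defines the model and the estimator. Section 3 gives a sharp interpolation inequality and its near-extremal functions. Section 4 proves pointwise asymptotic normality (Theorem 2). Section 5 proves the uniform rate and the validity of the band (Theorem 3). It also shows how to combine this guarantee with the conclusions of van der Laan (2023) whenever A0–A4 hold. Section 6 establishes optimality (Theorem 4), and Section 7 concludes. A notation index precedes the Appendix, which contains the technical proofs.

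## 2 The smoothness class; the corrected HAL estimator; and its basic expansion

Fix $k,d\ge1$. The univariate basis functions are $y^j/j!$ for $0\le j\le k$ and $(y-u)_+^k/k!$ for $0\le u\le1$. Let $\phi_j$ run through their $d$-fold tensor products. The space $D^{(k)}$ consists of the functions $f=\int\phi_j\,d\mu(j)$ on $[0,1]^d$, with $\mu$ a finite signed measure. The norm $\|f\|_v$ is the least total variation of such a $\mu$. This is the representation in Theorem 1 of van der Laan (2023).

The space is complete, and its balls $D^{(k)}_M$ are compact in supremum norm. Also $\|f\|_\infty\le\|f\|_v$ and $|f(x)-f(x')|\le\|f\|_v|x-x'|_1$.

Put $\mathcal D=(\partial_1\cdots\partial_d)^{k+1}$. For $f\in C_c^\infty(\mathbb R^d)$, Taylor's formula gives
$$f(y)=\int\prod_i\frac{(y_i-u_i)_+^k}{k!}\,\mathcal Df(u)\,du.$$
Hence $\|f\|_v\le\|\mathcal Df\|_1$ if $f$ is supported in $(0,1)^d$. If it is supported in $(-1,2)^d$, its restriction to the cube satisfies $\|f\|_v\le e^d\|\mathcal Df\|_1$.

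Write $\xi=Y-Q_0(X)$. The model $\mathcal M$ is defined by three conditions.

**Assumption M1:** $Q_0\in D^{(k)}_M$.

**Assumption M2:** The density $p_0$ of $X$ and the variance $\sigma_0^2(x)=E(\xi^2\mid X=x)$ take values in $[1/C_0,C_0]$ and have a given modulus of continuity.

**Assumption M3:** $E\{\exp(|\xi|/C_0)\mid X\}\le2$.

Limits are uniform over $\mathcal M$ unless a fixed distribution is specified. Let $B\subset(0,1)^d$ be a closed rectangle with nonempty interior. Put $\tau^2=\sigma_0^2/p_0$, $\tau_B=\max_B\tau$ and $\|f\|_n^2=P_nf^2$. Constants $C$ may change from line to line. A constant multiplying a power of $\epsilon$ does not depend on $\epsilon$.

**The estimator:** Choose a deterministic bandwidth $h=n^{-1/(2k+1)+o(1)}$. Let $Q_n$ be any estimator with $\|Q_n\|_v\le M_1$, for instance a HAL-MLE with this $L_1$-bound, or zero. Put $\bar M=M+M_1$. For $x\in[0,1]^d$, let $K_x$ minimize
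$$J_x(K)=P_nK^2-2K(x)+2h^k\|K\|_v\tag{1}$$
over $D^{(k)}$, with $K_x=0$ if there is no minimizer. Define
$$Q_n^*(x)=Q_n(x)+P_nK_x(Y-Q_n).\tag{2}$$
No sample splitting or density estimate is needed.

**Score inequality:** Perturbing a minimizer of (1) in the directions $\pm f$ gives
$$|f(x)-P_nK_xf|\le h^k\|f\|_v\qquad\text{for all }f\in D^{(k)}.\tag{3}$$
Taking $f=Q_n-Q_0$ yields
$$Q_n^*(x)-Q_0(x)=P_nK_x\xi+R_n(x),\qquad|R_n(x)|\le\bar Mh^k.\tag{4}$$
Given the covariates, the leading term is a sum of independent centered variables. Its variance and our estimate of it are
$$s_n^2(x)=n^{-1}P_nK_x^2\sigma_0^2,\qquad \hat s_n^2(x)=n^{-1}P_nK_x^2\hat\xi^2,\qquad\hat\xi=Y-Q_n^*(X).$$
The remaining task is to understand $K_x$.

## 3 Uniform approximation of point evaluation by hyperbolic kernels

We use kernels that depend on $y$ only through $\pi(y)=y_1\cdots y_d$. The image under $\pi$ of Lebesgue measure on $[-\delta,\delta]^d$ has density
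$$c_d\log^{d-1}(\delta^d/|t|)\quad\text{on }|t|<\delta^d,\qquad c_d=2^{d-1}/(d-1)!.\tag{5}$$

**Definition 1.** A pair $(\kappa,r)\in L^2(\mathbb R)\times L^\infty(\mathbb R)$ is *reproducing* if
$$f(0)=h^{-1}\int\kappa(\pi/h)f+h^k\int r(\pi/h)\,\mathcal Df\qquad\text{for all }f\in C_c^\infty(\mathbb R^d)\tag{6}$$
holds for $h=1$. Let $\nu=\nu_{k,d}$ be the infimum of $\|\kappa\|_2^2$ over reproducing pairs with $\|r\|_\infty\le1$.

Rescaling $y_1$ shows that (6) then holds for every $h>0$.

**Existence of a pair:** Let $\vartheta=t\,d/dt$. Away from the coordinate hyperplanes,
$$\partial^\beta\{\varphi(\pi)\}=y^{-\beta}\{b_\beta(\vartheta)\varphi\}(\pi),\qquad b_\beta(z)=\prod_{i=1}^d\prod_{j=0}^{\beta_i-1}(z-j).\tag{7}$$
The polynomial belonging to $\mathcal D$ is $b_*(z)=\prod_{j=0}^k(z-j)^d$.

For $g(t)=\operatorname{sgn}(t)t^k/(2\cdot k!)^d$, the distribution $\mathcal D(g\circ\pi)$ is the unit mass at zero. Take $\chi_0\in C_c^\infty(\mathbb R)$ equal to one near zero. Integration by parts shows that
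$$r=(-1)^{d(k+1)}\chi_0g,\qquad\kappa=t^{-k-1}b_*(\vartheta)\{(1-\chi_0)g\}\tag{8}$$
is reproducing. Both functions are continuous and compactly supported, because $b_*(k)=0$. Rescaling this pair gives $\nu<\infty$. Also $\nu>0$, since otherwise $|f(0)|\le\|\mathcal Df\|_1$ for all $f$, which dilation contradicts. Set
$$L=\log(1/h),\qquad V=V_h=c_d\,\nu\,L^{d-1}/h.$$

**Theorem 1.** *Let $f\in D^{(k)}$.*

*(a) For $0<h\le1/2$, we have $\|f\|_\infty\le\frac12h^k\|f\|_v+CV^{1/2}\|f\|_2$.*

*(b) As $h\to0$, uniformly in $f$ and $x\in B$,*
$$|f(x)|\le h^k\|f\|_v+(1+o(1))\{V/p_0(x)\}^{1/2}\|f\|_{P_0}.$$

The proof is in Appendix A. The first terms contain no logarithm, whatever the dimension.

Near equality in (b) is attained by averaging one bump over all shapes of a box of volume $h$. Let $\Theta$ be uniform on the simplex $\{\theta\ge0:\sum_i\theta_i=1\}$. Write $\psi_\theta(y)=\psi(y_1h^{-\theta_1},\ldots,y_dh^{-\theta_d})$.

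**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $\psi\in C_c^\infty(\mathbb R^d)$ with the following property. For every fixed bounded measurable $w\ge0$, the function $H_w=(V/\nu)E\{w(\Theta)\psi_\Theta\}$ satisfies, as $h\to0$,*
$$\begin{aligned}H_w(0)&\ge(1-\epsilon)\Big(1+\frac1{2k}\Big)V\,Ew,\\ \|H_w\|_2^2&=(Ew^2+o(1))V,\\ h^k\|\mathcal DH_w\|_1&=\Big(\frac{Ew}{2k}+o(1)\Big)V.\end{aligned}\tag{9}$$

The proof is in Appendix B. Write $H_{w,x}=H_w(\cdot-x)$, and note that $\|H_w\|_\infty=O(V)$. Let $1_\eta$ be the indicator of $\{\min_i\theta_i\ge\eta\}$. If $w$ vanishes outside this set, then $H_w$ is supported within $O(h^\eta)$ of zero.

## 4 Pointwise asymptotic normality of the corrected HAL estimator

### 4.1 Understanding the weights

**Lemma 2.** *There are events $\mathcal E_n$, determined by the covariates and with probability tending to one, on which*
$$\big|\|f\|_n-\|f\|_{P_0}\big|\le n^{-1/10}\|f\|_{P_0}+n^{-2/3}\|f\|_v\qquad\text{for all }f\in D^{(k)}.$$

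The proof is in Appendix C. From now on we condition on covariates in $\mathcal E_n$ and take $n$ large. All bounds are uniform over such covariates, so the conclusions also hold unconditionally.

Since $V^{1/2}h^{-k}=n^{1/2+o(1)}$, Lemma 2 has two consequences. First, Theorem 1 remains true with $\|f\|_n$ on the right. To see this, apply it at a slightly smaller bandwidth to absorb the extra term $o(h^k)\|f\|_v$. Second,
$$\|f\|_n=\|f\|_{P_0}+o(V^{1/2})\qquad\text{whenever }\|f\|_2^2+h^k\|f\|_v=O(V).\tag{10}$$

**Lemma 3.** *(a) The minimizer $K_x$ exists for every $x\in[0,1]^d$. Uniformly in $x$ and $x'$,*
$$\|K_x\|_n^2\asymp V,\qquad\|K_x\|_\infty\le CV,\qquad\|K_x-K_{x'}\|_n^2\le n|x-x'|_1.$$

*(b) Let $w=1_\eta$, with $\eta>0$ so small that $Ew\ge1-\epsilon$. Uniformly in $x\in B$,*
$$\|K_x-H_{w,x}/p_0(x)\|_n^2\le(C\epsilon+o(1))V,\qquad s_n^2(x)\sim\tau^2(x)V/n.$$

**Proof:** By Theorem 1(a),
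$$J_x(K)\ge\|K\|_n^2-CV^{1/2}\|K\|_n+h^k\|K\|_v.$$
Compactness of balls therefore gives a minimizer. Varying its scale gives
$$\|K_x\|_n^2+h^k\|K_x\|_v=K_x(x),\qquad J_x(K_x)=-\|K_x\|_n^2.\tag{11}$$
Together with (3), this implies
$$\|f-K_x\|_n^2\le J_x(f)-J_x(K_x)\qquad\text{for all }f\in D^{(k)}.\tag{12}$$
Bounding $K_x(x)$ in (11) by Theorem 1(a) shows that $\|K_x\|_n^2+h^k\|K_x\|_v\le CV$. The same theorem then gives $\|K_x\|_\infty\le CV$.

Put $\Delta=K_x-K_{x'}$. Adding (12) for $(x,K_{x'})$ and for $(x',K_x)$ gives
$$\|\Delta\|_n^2\le\Delta(x)-\Delta(x')\le CVh^{-k}|x-x'|_1,$$
and $Vh^{-k}=o(n)$.

For the lower bound, let $f$ be the restriction to the cube of $H_{1_\eta,x}$, built with $\epsilon=1/2$ and bandwidth $Ah$. If the constant $A$ is large, (9) gives $f(x)-h^k\|f\|_v\ge V/C$. By (10), $\|f\|_n\le CV^{1/2}$. Now (3) and the Cauchy–Schwarz inequality give $\|K_x\|_n\ge V^{1/2}/C$.

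For (b), Theorem 1(b) and (11) give $\|K_x\|_n^2\le(1+o(1))V/p_0(x)$. By (9) and (10),
$$\frac{p_0(x)}VJ_x\Big(\frac{H_{w,x}}{p_0(x)}\Big)\le Ew\Big\{1-2(1-\epsilon)\Big(1+\frac1{2k}\Big)+\frac1k\Big\}+o(1)\le-1+4\epsilon+o(1).$$
The first claim follows from (11) and (12). The support of $H_{w,x}$ shrinks to $x$, so
$$\|\sigma_0H_{w,x}/p_0(x)\|_n^2=(Ew+o(1))\tau^2(x)V.$$
Letting $\epsilon\downarrow0$ proves the second claim. $\Box$

### 4.2 Proof of asymptotic normality

Let $\delta_n=(V/n)^{1/2}\le n^{-1/3+o(1)}$. By Lemma 3, the Lyapunov ratio of $P_nK_x\xi$ is at most
$$\frac{C\|K_x\|_\infty}{n^{1/2}\|K_x\|_n}\le C\delta_n.$$
The Berry–Esseen theorem gives $P_nK_x\xi/s_n(x)\Rightarrow N(0,1)$, uniformly in $x$.

**A tail bound:** Put $Z(g)=(n/V)^{1/2}P_ng\xi$. Suppose that $g$ is determined by the covariates, $\|g\|_\infty=O(V)$ and $\|\sigma_0g\|_n^2\le s^2V$. For fixed $s,t>0$ and large $n$,
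$$\Pr\{|Z(g)|>st\sqrt{2L}\}\le3h^{t^2}.\tag{13}$$
Indeed, M3 gives $\log E(e^{\lambda\xi}\mid X)\le\lambda^2\sigma_0^2/2+C|\lambda|^3$ for small $\lambda$. The coefficients of $Z(g)$ are $O(\delta_n)$. In Chernoff's bound with parameter $t\sqrt{2L}/s$, the cubic terms therefore total $O(L^{3/2}\delta_n)=o(1)$.

In particular, the maximum of $|Z(g)|$ over polynomially many such functions is at most $Cs\sqrt L$, with probability tending to one.

Let $\mathcal X_n$ be a grid of mesh $n^{-3}$ in the cube, or in $B$, as appropriate. Moving $x$ to the nearest grid point changes $K_x$ by $O(1/n)$ in $\|\cdot\|_n$. It thus changes $Z(K_x)$ by at most $Cn^{-1/2}\|\xi\|_n$. Hence, with probability tending to one,
$$\|Q_n^*-Q_0\|_\infty\le\bar Mh^k+C(LV/n)^{1/2}.\tag{14}$$

**Estimating the covariances:** The numbers $a_i=K_x(X_i)K_{x'}(X_i)/(nV)$ satisfy $\sum|a_i|\le C$ and $\sum a_i^2\le C\delta_n^2$. By the Marcinkiewicz–Zygmund inequality, $\sum a_i\{\xi_i^2-\sigma_0^2(X_i)\}$ has $L^m$-norm $O(\delta_n)$ for every fixed $m$.

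Moreover, (14) and M3 give $\max_i|\hat\xi_i^2-\xi_i^2|=O_P(n^{-1/3+o(1)})$. A union bound with large $m$ yields
$$\max_{x,x'\in\mathcal X_n}V^{-1}|P_nK_xK_{x'}(\hat\xi^2-\sigma_0^2)|=O_P(n^{-1/4}).\tag{15}$$
The same grid approximation gives $\sup_x|\hat s_n(x)/s_n(x)-1|=O_P(n^{-1/4})$.

### 4.3 Asymptotic normality theorem

Together with (4), these bounds prove the following result. Here $z_{1-\alpha/2}$ is a standard normal quantile.

**Theorem 2.** *Assume M1–M3. The following hold uniformly in $P_0\in\mathcal M$ and $x\in[0,1]^d$.*

*(a) With probability tending to one, expansion (4) holds and $s_n^2(x)\asymp L^{d-1}/(nh)$. For $x\in B$,*
$$\hat s_n^2(x)=(1+o_P(1))\,c_d\,\nu\,\frac{\sigma_0^2(x)}{p_0(x)}\,\frac{L^{d-1}}{nh}.$$

*(b) If $nh^{2k+1}/(\log n)^{d-1}\to0$, however slowly, then*
$$\{Q_n^*(x)-Q_0(x)\}/\hat s_n(x)\Rightarrow N(0,1).$$

*(c) Without this condition, the interval $Q_n^*(x)\pm\{z_{1-\alpha/2}\hat s_n(x)+\bar Mh^k\}$ has asymptotic coverage at least $1-\alpha$. If $h^{2k+1}\asymp(\log n)^{d-1}/n$, its length has order $\{(\log n)^{d-1}/n\}^{k/(2k+1)}$.*

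## 5 Rate of convergence in supremum norm and simultaneous confidence bands

### 5.1 The maximum of the leading term

By Lemma 3, the leading term is approximately a sum of contributions from boxes of different shapes. Nearby points share only some of their boxes, and this determines the size of the maximum.

Let $G(a)=\Pr(\max_i\Theta_i\le a)$, and let $\bar G$ be its least concave majorant on $[0,1]$. Define
$$\gamma_d=\sqrt d\int_0^1\sqrt{\bar G'(a)}\,da.$$
For $d\le2$ we have $\bar G(a)=a$, so $\gamma_1=1$ and $\gamma_2=\sqrt2$. For $d\ge3$, the function $G(a)=1-d(1-a)^{d-1}$, $a\ge1/2$, exceeds $a$ near one. Jensen's inequality then gives $\gamma_d<\sqrt d$.

For an integer $N$, let $\bar G_N$ be the least concave majorant of the points $(j/N,G(j/N))$. Denote its vertices by $0=a_0<\cdots<a_m=1$ and its slopes by $g_1>\cdots>g_m>0$. Put $w_l=(d/g_l)^{1/2}$, and set $w(\theta)=w_l$ when $a_{l-1}<\max_i\theta_i\le a_l$.

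**Lemma 4.** *As $N\to\infty$, $Ew\to\gamma_d$. For every $a\in\{0,1/N,\ldots,1\}^d$,*
$$E[w^2\,1\{\Theta\le a\}]\le|a|_1.\tag{16}$$

**Proof:** Since $G$ vanishes below $1/d$, all slopes are at most $d$. Monotonicity of $G$ gives $\bar G_N\le\bar G\le\bar G_N+d/N$. The derivatives of these concave functions thus converge almost everywhere, and $Ew=\sqrt d\int(\bar G_N')^{1/2}\to\gamma_d$.

For $a=(s,\ldots,s)$ with $a_{l-1}\le s\le a_l$, the left side of (16) equals
$$da_{l-1}+w_l^2\{G(s)-G(a_{l-1})\}\le ds.$$
In general, the left side minus $|a|_1$ is a symmetric function $F$ satisfying
$$F(a)+F(a')\le F(a\vee a')+F(a\wedge a').$$
Its maximizers on the grid are therefore closed under coordinatewise maxima. The maximum of all permutations of a maximizer is a diagonal point, where $F\le0$. $\Box$

**Upper bound:** Fix $\epsilon$ and $\eta$ as in Lemma 3(b), and fix $N$. Put
$$u_l=w\,1_\eta\,1\{\max_i\theta_i\le a_l\},\qquad\lambda_l=1/w_l-1/w_{l+1}\ge0,$$
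with $1/w_{m+1}=0$. Summation by parts gives
$$\sum_l\lambda_lu_l=1_\eta,\qquad\sum_l\lambda_l\,da_l=Ew.\tag{17}$$
Let $g_{l,x}=H_{u_l,x}/\{p_0(x)\tau(x)\}$. By (9), (10) and (16), $\|\sigma_0g_{l,x}\|_n^2\le(da_l+o(1))V$.

A grid in $B$ of mesh $h^{a_l(1+\epsilon)}$ has $O(h^{-da_l(1+\epsilon)})$ points. Apply (13) with $s=t=(1+\epsilon)(da_l)^{1/2}$. With probability tending to one, every point of this grid satisfies
$$|Z(g_{l,x})|\le(1+\epsilon)^2da_l\sqrt{2L}.$$

Minkowski's inequality gives $\|\partial_iH_{u_l}\|_2=O(Vh^{1/2-a_l})$. By M2 and (10), moving $x\in\mathcal X_n$ to this coarser grid changes $g_{l,x}$ by $o(V^{1/2})$ in $\|\cdot\|_n$. By (13), it changes $Z(g_{l,x})$ by $o_P(\sqrt L)$, uniformly in $x$.

Similarly, Lemma 3(b) and (17) show that replacing $\sum_l\lambda_lg_{l,x}$ by $K_x/\tau(x)$ changes $Z$ by at most $C\sqrt{\epsilon L}$. Sum the bounds using (17), then let $\epsilon\downarrow0$ and $N\to\infty$. This gives
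$$\sup_{x\in B}|P_nK_x\xi|/s_n(x)\le(\gamma_d+o_P(1))\sqrt{2L}.\tag{18}$$

**Lower bound for Gaussian errors:** The next lemma, proved in Appendix D, constructs bumps that cannot be detected when their location is unknown.

**Lemma 5.** *Suppose $\xi\mid X\sim N(0,\sigma_0^2(X))$, and put $\rho_n=\gamma_d\tau_B(2LV/n)^{1/2}$. For every small $\epsilon>0$ there are a cube $B'\subset B$ and functions $f_z$, $z\in B'$, such that for large $n$*
$$h^k\|f_z\|_v\le\frac{\rho_n}{2k},\qquad f_z(z)\ge(1-C\epsilon)\Big(1+\frac1{2k}\Big)\rho_n.$$
*Moreover, the total variation distance between the law of the data under $Q_0=0$ and the uniform mixture over $z$ of the laws under $Q_0=f_z$ tends to zero. This also holds given covariates in $\mathcal E_n$.*

Under $Q_0=f_z$, inequality (3) gives
$$P_nK_zY\ge f_z(z)-h^k\|f_z\|_v-O_P(\delta_n).$$
The event $\{\sup_BP_nK_xY\ge(1-C\epsilon)\rho_n\}$ therefore has probability tending to one under the mixture. The same then holds under $Q_0=0$, where $Y=\xi$. Since $\max_Bs_n\sim\tau_B\delta_n$, equality holds in (18) for Gaussian errors.

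### 5.2 Simultaneous confidence band

Let $S$ be $[0,1]^d$ or $B$. Draw independent standard normal multipliers $\zeta_i$. Let $\hat q_n$ be the $(1-\alpha)$-quantile, given the data, of
$$\sup_{x\in S}|P_nK_x\hat\xi\zeta|/\hat s_n(x).$$
This is the construction from estimated correlations proposed by van der Laan (2023), applied to $Q_n^*$. We use three published facts.

1. Let $U_i\in\mathbb R^p$ be independent and centered. Suppose that for all $j$, $n^{-1}\sum_iEU_{ij}^2=1$, $n^{-1}\sum_iE|U_{ij}|^{2+l}\le b^l$ for $l=1,2$, and $E\exp(|U_{ij}|/b)\le2$ for all $i$. Then the probability that $n^{-1/2}\sum U_i$ lies in any given rectangle differs from its Gaussian counterpart by at most $C\{b^2\log^7(pn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
2. Suppose two centered Gaussian vectors in $\mathbb R^p$ have unit variances and covariances differing entrywise by at most $\Delta$. Their maxima are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).
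3. For $p\ge2$, such a maximum falls in any interval of length $t$ with probability at most $Ct\sqrt{\log p}$ (ibid., Theorem 3).

Apply these to the coordinates $\pm P_nK_x\xi/s_n(x)$, $x\in\mathcal X_n$. Here $p=O(n^{3d})$. Lemma 3 gives $b=O(V^{1/2})$, and (15) gives $\Delta=O_P(n^{-1/4})$.

Passing from the grid to $S$, or from $s_n$ to $\hat s_n$, changes the statistics by at most a negative power of $n$ in probability. Fact 3 makes these changes negligible.

Consequently, the law of $\sup_S|P_nK_x\xi|/\hat s_n(x)$ and the multiplier law are both within Kolmogorov distance $o_P(1)$ of one continuous law. It is the law of the grid maximum under Gaussian errors, and it depends on the data only through the covariates. Therefore
$$\Pr\Big\{\sup_S|P_nK_x\xi|/\hat s_n(x)\le\hat q_n\Big\}\to1-\alpha.$$
By fact 3, a further change of order $o(L^{-1/2})$ does not affect this limit. Combining this with (4), (14) and Section 5.1 proves the next theorem.

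### 5.3 Uniform convergence theorem

**Theorem 3.** *Assume M1–M3. The following hold uniformly over $\mathcal M$.*

*(a) If $h^{2k+1}\asymp(\log n)^d/n$, then with probability tending to one*
$$\|Q_n^*-Q_0\|_\infty\le r_n:=C\{(\log n)^d/n\}^{k/(2k+1)}.$$

*(b) The band $Q_n^*\pm(\hat q_n\hat s_n+\bar Mh^k)$ covers $Q_0$ on all of $S$ with asymptotic probability at least $1-\alpha$. With the bandwidth of (a), its width is $O_P(r_n)$.*

*(c) If $nh^{2k+1}/(\log n)^{d-2}\to0$, the coverage of $Q_n^*\pm\hat q_n\hat s_n$ tends to exactly $1-\alpha$.*

*(d) For $S=B$, both $\hat q_n$ and $\sup_B|P_nK_x\xi|/s_n(x)$ equal*
$$(\gamma_d+o_P(1))\{2\log n/(2k+1)\}^{1/2}.$$

This guarantee can be added to any other estimator without loss of accuracy.

**Corollary 1.** *Let $\tilde Q_n$ be any estimator. With the bandwidth of Theorem 3(a), let $\bar Q_n(x)$ be the point of the interval $Q_n^*(x)\pm2r_n$ nearest to $\tilde Q_n(x)$. With probability tending to one, for all $x$,*
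$$|\bar Q_n-Q_0|(x)\le\min\{|\tilde Q_n-Q_0|(x),\,3r_n\},$$
*and $\bar Q_n(x)=\tilde Q_n(x)$ wherever $|\tilde Q_n-Q_0|(x)\le r_n$.*

**Proof:** On the event in Theorem 3(a), the interval contains $Q_0(x)\pm r_n$ and is contained in $Q_0(x)\pm3r_n$. $\Box$

In particular, take for $\tilde Q_n$ the sieve MLE, HAL-MLE or relax HAL-MLE of van der Laan (2023). Whenever it has the faster rate and normal limit stated there, so does $\bar Q_n$. In all other cases $\bar Q_n$ still has rate $r_n$.

**Binary outcomes:** Suppose that the logit of $E(Y\mid X)$ lies in $D^{(k)}_M$ and $p_0$ satisfies M2. Appendix E shows that the conditional mean then lies in $D^{(k)}_{M'}$, with $M'$ depending only on $M$, $k$ and $d$. The conditions on $\sigma_0$ and $\xi$ are automatic. Theorems 2 and 3 thus apply to the conditional mean. Taking logits transfers the rates, normal limits and bands to the logistic regression function.

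## 6 Minimax optimality of the pointwise and uniform rates

Let $\ell_n=\log n/(2k+1)$. For $z>0$ define
$$h_n(z)=\Big(\frac{z^2c_d\,\nu\,\ell_n^{d-1}}{4k^2M^2n}\Big)^{1/(2k+1)},\qquad\omega_n(z)=(2k+1)Mh_n(z)^k.$$
For $z=n^{o(1)}$ and $h=h_n(z)$, we have $L\sim\ell_n$ and
$$z(V/n)^{1/2}\sim2kMh^k,\qquad Mh^k+z(V/n)^{1/2}\sim\omega_n(z).\tag{19}$$
For the supremum norm the relevant value is $z_n=\gamma_d\tau_B\sqrt{2\ell_n}$, which gives
$$\Omega_n=\omega_n(z_n)=(2k+1)M^{\frac1{2k+1}}\Big\{\frac{\gamma_d^2\,\tau_B^2\,c_d\,\nu}{2k^2(2k+1)^d}\,\frac{(\log n)^d}n\Big\}^{\frac k{2k+1}}.$$

**Theorem 4.** *Fix $p_0$ and $\sigma_0$ satisfying M2, and let the errors be conditionally Gaussian. Fix $x\in B$, $z>0$ and $\epsilon\in(0,1/2)$. Suprema are over $Q_0\in D^{(k)}_M$, infima are over all estimators, and $\Phi$ is the standard normal distribution function.*

*(a) At the point $x$,*
$$\liminf_n\inf_{\hat Q}\sup_{Q_0}\Pr\{|\hat Q-Q_0|(x)\ge(1-\epsilon)\omega_n(z\tau(x))\}\ge\Phi(-z).$$
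*With $Q_n=0$ and $h=h_n(z\tau(x))$,*
$$\limsup_n\sup_{Q_0}\Pr\{|Q_n^*-Q_0|(x)>(1+\epsilon)\omega_n(z\tau(x))\}\le2\Phi(-z).$$

*(b) On the rectangle $B$,*
$$\liminf_n\inf_{\hat Q}\sup_{Q_0}\Pr\Big\{\sup_B|\hat Q-Q_0|\ge(\tfrac12-\epsilon)\Omega_n\Big\}\ge\tfrac12.$$
*With $Q_n=0$ and $h=h_n(z_n)$,*
$$\sup_{Q_0}\Pr\Big\{\sup_B|Q_n^*-Q_0|>(1+\epsilon)\Omega_n\Big\}\to0.$$

*The upper bounds hold for all errors satisfying M3. They hold for a general initial estimator $Q_n$ if $M$ is replaced by $\bar M$ in $h_n$ and $\omega_n$.*

**Proof:** The upper bounds follow from (4), (18), (19) and Theorem 2.

For (a), let $h=h_n(z\tau(x))$. Take $w=1_\eta$ with $Ew\ge1-\epsilon$, and put
$$f=(1-\epsilon)z\tau(x)(nV)^{-1/2}H_{w,x}.$$
By (9), (10) and (19), for large $n$,
$$\|f\|_v\le M,\qquad f(x)\ge(1-C\epsilon)\omega_n(z\tau(x)),\qquad n\|f/\sigma_0\|_n^2\le z^2.$$
By the Neyman–Pearson lemma, the two error probabilities of any test between $f$ and $-f$ sum to at least $2\Phi(-z)$. Apply this to the sign of $\hat Q(x)$, and rescale $\epsilon$.

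For (b), use Lemma 5 with $h=h_n(z_n)$. By (19), after multiplication by a factor $1-o(1)\le1$, its functions lie in $D^{(k)}_M$ and have height at least $(1-C\epsilon)\Omega_n$. This multiplication does not affect the proof of the lemma. An estimator with error below half this height distinguishes zero from every $f_z$. The two error probabilities of this test sum to at least $1-o(1)$. $\Box$

By (a), the optimally tuned 95% interval is asymptotically at most $(1.96/1.645)^{2k/(2k+1)}<1.2$ times as long as any fixed-length interval with uniform coverage.

The earlier HAL results concern a fixed $Q_0$. The lower bound applies in that formulation too.

**Corollary 2.** *In the setting of Theorem 4, let $\hat Q_n$ be any sequence of estimators and let $t_n=o(r_n)$. There is a fixed $Q_0\in D^{(k)}_M$ for which $\|\hat Q_n-Q_0\|_\infty$ is not $O_P(t_n)$.*

**Proof:** Choose $t_n'$ with $t_n=o(t_n')$ and $t_n'=o(r_n)$. If the claim fails, $D^{(k)}_M$ is the union of the sets
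$$F_N=\big\{Q\in D^{(k)}_M:\ \textstyle\Pr_Q(\|\hat Q_n-Q\|_\infty\le t_n')\ge3/4\text{ for all }n\ge N\big\}.$$
These sets are closed in $\|\cdot\|_v$. Indeed, convergence in this norm implies uniform convergence and, for fixed $n$, convergence of the data laws in total variation.

By Baire's theorem, some $F_N$ contains a ball $Q^1+D^{(k)}_{M'}$ with $M'>0$. Subtracting $Q^1(X_i)$ from the outcomes contradicts Theorem 4(b). $\Box$

Unbounded errors are not the cause. Suppose the errors are independent of $X$ and have a compactly supported density with finite Fisher information. The pair $\pm f$ from the proof of (a) has squared Hellinger distance $O(n\|f\|_2^2)=O(z^2)$. With small $z$, the same argument excludes every uniform rate $o(n^{-k/(2k+1)})$.

## 7 Summary and concluding remarks

**Inference from the smoothness class alone:** The score inequality (3) bounds the remainder for every function in the class, whichever knots the initial estimator selects. It gives normal limits at all points and valid bands under M1–M3.

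**The role of the dimension:** The exponent of $n$ is free of $d$, and each additional coordinate costs exactly $(\log n)^{k/(2k+1)}$. The conditional theorems of van der Laan (2023) are not contradicted, but Corollary 2 shows that their uniform rate cannot hold throughout $D^{(k)}_M$. By Theorems 3 and 4, their exponent $(k+1)/(2k+3)$ is the correct one for $D^{(k+1)}_M$.

**What remains open:** Our results concern the corrected estimator in regression, with a deterministic bandwidth and unrestricted knots. We do not derive the limit law of the uncorrected HAL-MLE, or treat cross-validated bandwidths or general losses. The constant $\nu_{k,d}$ is given by a variational problem, and the factor two in Theorem 4(b) is not closed.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

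Bilyk, D., Neumayer, S. and Ullrich, T. (2026). The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16, 1–14.

Bovier, A. and Kurkova, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* 40, 481–495.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., Newey, W. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica* 90, 967–1027.

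Donoho, D. (1994a). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. (1994b). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57, 301–369.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ki, D., Fang, B. and Guntuboyina, A. (2024). MARS via LASSO. *Ann. Statist.* 52, 1102–1126.

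Lippert, L., Potts, D. and Ullrich, T. (2021). Fast hyperbolic wavelet regression meets ANOVA. arXiv:2108.13197.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25, 387–413.

Rodriguez, V., Diaz-Ordaz, K., Lehmann, B. and van der Laan, M. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

van der Laan, M. (2023). Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354.

## Notation index

| Symbol | Meaning |
|---|---|
| $D^{(k)}_M$ | functions with $k$-th order sectional variation norm at most $M$ |
| $\mathcal D$, $\pi$ | $(\partial_1\cdots\partial_d)^{k+1}$ and $y_1\cdots y_d$ |
| $K_x$, $Q_n^*$ | weights (1) and corrected estimator (2) |
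| $\xi$, $\tau^2$ | $Y-Q_0(X)$ and $\sigma_0^2/p_0$ |
| $L$, $V$ | $\log(1/h)$ and $c_d\nu L^{d-1}/h$ |
| $\Theta$, $H_w$ | random box shape and the function of Lemma 1 |
| $\nu$, $\gamma_d$ | constants for the variance and for the maximum |

## Appendix A. Proof of Theorem 1

**Extension:** Extend a univariate function to $[-1,0]$ by $\sum_{l=1}^{k+1}\lambda_lf(-y/l)$, where $\sum_l\lambda_l(-1/l)^j=1$ for $0\le j\le k$. Do the same at the right endpoint. Then multiply by a smooth cutoff supported in $(-1,2)$ and equal to one on $[0,1]$.

This standard reflection operator is bounded on $L^2$ and in supremum norm. The $(k+1)$-th derivatives of the extended basis functions are measures of uniformly bounded mass.

Apply the operator in each coordinate of $f$, and translate $x$ to zero. The result $F$ is continuous, is supported in $[-2,2]^d$, and satisfies
$$\|F\|_2\le C\|f\|_2,\qquad\|F\|_\infty\le C\|f\|_\infty,\qquad|\mathcal DF|(\mathbb R^d)\le C\|f\|_v.$$
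On the translated open cube, $\mathcal DF$ has mass at most $\|f\|_v$. By mollification, (6) holds for $F$ whenever $r$ is continuous.

**Part (a):** Use the pair (8). By (5) and the Cauchy–Schwarz inequality,
$$|f(x)|\le Ch^k\|f\|_v+CV^{1/2}\|f\|_2.$$
Replace $h$ by a small constant multiple of $h$.

**A continuous, nearly optimal pair:** Take a pair with $\|r\|_\infty\le1$ and $\|\kappa\|_2^2\le(1+\epsilon)\nu$. Average the pairs $(s^{-1}\kappa(\cdot/s),s^kr(\cdot/s))$ against a smooth probability density supported in $(1-\epsilon,1)$. The new pair is smooth away from zero and satisfies
$$\|r\|_\infty\le1,\qquad\|\kappa\|_2^2\le(1+C\epsilon)\nu.$$
Each $\vartheta^jr$ is bounded, and the Cauchy–Schwarz inequality gives $\kappa(t)=O(|t|^{-1/2})$.

Test functions supported in an open orthant, together with (7), show that
$$b_*(\vartheta)r=\pm t^{k+1}\kappa=O(|t|^{k+1/2})\qquad(t\ne0).$$
For $j\le k$, the operator $\varphi\mapsto t^j\int_0^ts^{-j-1}\varphi(s)\,ds$ is a right inverse of $\vartheta-j$ and preserves this bound. On each half-line, $r$ is therefore $O(|t|^{k+1/2})$ plus a linear combination of the functions $t^j\log^l|t|$, with $j\le k$ and $l<d$. Since $r$ is bounded, the limits $r(0\pm)$ exist.

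Now let $h\to\infty$ in (6). The first term on the right is $O(h^{-1/2})$, so $\int r(\pi/h)\mathcal Df\to0$. By dominated convergence this limit also equals
$$\tfrac12\{r(0+)-r(0-)\}(-2)^d(\partial_1\cdots\partial_d)^kf(0).$$
Since $f$ is arbitrary, $r$ is continuous at zero.

Choose a smooth $\tilde r$ that is constant near zero, equals $r$ for $|t|\ge1$, and satisfies $\|r-\tilde r\|_\infty\le\epsilon$.

**The second term of (6):** Let $x\in B$. Choose $\delta$ so that $B+[-2\delta,2\delta]^d\subset(0,1)^d$ and $p_0\ge p_0(x)/(1+\epsilon)$ on $x+[-\delta,\delta]^d$. Let $0\le\chi\le1$ be smooth, equal to one on $[-\delta,\delta]^d$, and supported in $[-2\delta,2\delta]^d$. With $r$ and $\tilde r$ evaluated at $\pi/h$, write
$$r=r\chi+(r-\tilde r)(1-\chi)+\tilde r(1-\chi).$$
The first two pieces contribute at most $(1+C\epsilon)h^k\|f\|_v$.

In the third piece, integrate by parts. For $\beta\ne0$, the function $b_\beta(\vartheta)\tilde r$ is bounded and vanishes near zero. By (7), on $[-2,2]^d$,
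$$|\mathcal D\{\tilde r(\pi/h)(1-\chi)\}|=O\big(\max(h,|\pi|)^{-k-1}\big).$$
The left side vanishes on $[-\delta,\delta]^d$. By (5), the image of the remaining region has density $O(\log^{d-2}(2^{d+1}/|t|))$, also when $d=1$. The third piece thus contributes
$$h^k\,O(h^{-k-1/2}L^{(d-2)/2})\|F\|_2=o(V^{1/2})\|f\|_2.$$

**The first term of (6):** The region $|\pi|\le h^2$ contributes $O(h^{1/2}L^{d-1})\|f\|_\infty$. By part (a), this is $o(h^k)\|f\|_v+o(V^{1/2})\|f\|_2$.

For every fixed $\delta'>0$, (5) and dominated convergence give
$$\int_{[-\delta',\delta']^d\cap\{|\pi|>h^2\}}h^{-2}\kappa^2(\pi/h)=(1+o(1))\,c_d\|\kappa\|_2^2L^{d-1}/h.$$
Apply this with $\delta'=\delta$ and $\delta'=2$. The region outside $[-\delta,\delta]^d$ contributes $o(V^{1/2})\|f\|_2$. The region inside contributes at most
$$(1+C\epsilon+o(1))\{V/p_0(x)\}^{1/2}\|f\|_{P_0}.$$
This proves (b) with a factor $1+C\epsilon$ on both terms. Replace $h$ by $(1+C\epsilon)^{-1/k}h$, and let $\epsilon\downarrow0$. $\Box$

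## Appendix B. Proof of Lemma 1

**Choice of $\psi$:** Let $Tf$ be the density of the image of $f(y)\,dy$ under $\pi$. For $h=1$, identity (6) reads $f(0)=\int\kappa\,Tf+\int r\,T\mathcal Df$.

Put $s=(1-\epsilon)\sqrt\nu$. Suppose that $|f(0)|\le s\|Tf\|_2+\|T\mathcal Df\|_1$ for all $f\in C_c^\infty$. The Hahn–Banach theorem on $L^2\times L^1$ would then give a reproducing pair with $\|\kappa\|_2\le s$ and $\|r\|_\infty\le1$. This contradicts the definition of $\nu$.

Hence, with $q=2k/(2k+1)$, some $\psi$ satisfies
$$\psi(0)>s\|T\psi\|_2+\|T\mathcal D\psi\|_1\ge\Big(\frac{s\|T\psi\|_2}q\Big)^q\Big(\frac{\|T\mathcal D\psi\|_1}{1-q}\Big)^{1-q}.$$
Averaging over sign changes does not increase either norm, so we may take $\psi$ even in each coordinate. Neither norm vanishes, by (6) with $h\to0$ or $h\to\infty$.

The inequality between the outer terms is invariant under positive multiples of $\psi$ and dilations of $y_1$. We can thus arrange that
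$$\|T\psi\|_2^2=\nu,\qquad\|T\mathcal D\psi\|_1=\frac\nu{2k},\qquad\psi(0)\ge(1-\epsilon)\Big(1+\frac1{2k}\Big)\nu.$$
This gives the first claim in (9).

**The norms:** Let $\varphi\in C_c$ be even in every coordinate or odd in every coordinate. We claim that, for $p=1,2$,
$$\|E\{w(\Theta)\varphi_\Theta\}\|_p^p=h(c_dL^{d-1})^{1-p}\{Ew^p\,\|T\varphi\|_p^p+o(1)\}.\tag{20}$$
This is immediate for $d=1$. For $d\ge2$, use the coordinates $t=\pi(y)/h$ and $u_i=\log(1/y_i)$, $i<d$, on the positive orthant. Then $dy=h\,dt\,du$. Put
$$\varphi^t(v)=\varphi(e^{-v_1},\ldots,e^{-v_{d-1}},te^{\sum v_i}),$$
so that $\int\varphi^t=2^{1-d}T\varphi(t)$. View $w$ as a function of its first $d-1$ coordinates, extended by zero. Then
$$E\{w(\Theta)\varphi_\Theta(y)\}=(d-1)!\,L^{1-d}\int w\{(u-v)/L\}\varphi^t(v)\,dv.$$
As a function of $u/L$, the integral converges in $L^p$ to $w\int\varphi^t$. Its norm is at most $\|w\|_p\|\varphi^t\|_1$, whose $p$-th power is integrable in $t$ by (5). Dominated convergence, followed by summation over the $2^d$ orthants, gives (20).

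Apply (20) with $(\varphi,p)=(\psi,2)$ and $(\mathcal D\psi,1)$. Since $\mathcal D\psi_\theta=h^{-k-1}(\mathcal D\psi)_\theta$, this proves the remaining claims. $\Box$

## Appendix C. Proof of Lemma 2

We combine a hyperbolic wavelet space with a matrix inequality, as in Lippert et al. (2021).

Every univariate basis function is bounded by one and is 1-Lipschitz. Its Haar component at level $j\ge0$ is therefore bounded by $2^{1-j}$. Let $\Pi$ project onto the tensor Haar functions whose levels sum to at most $J$, where $2^J\asymp n^{3/4}$. Then
$$\|f-\Pi f\|_\infty\le C2^{-J}J^{d-1}\|f\|_v=o(n^{-2/3})\|f\|_v.$$
The range of $\Pi$ has dimension $m\le C2^JJ^{d-1}$. The squares of its orthonormal Haar functions sum to $m$ at each point. Thus $\|g\|_\infty^2\le C_0m\|g\|_{P_0}^2$ on this range.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Take $n$ i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $R$. For $0<t<1$, their average is within $t$ of $I$, except with probability at most $2m\exp\{-nt^2/(3R)\}$.

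Apply this to the Gram matrix of a $P_0$-orthonormal basis, with $R=C_0m$ and $t=n^{-1/10}$. The exceptional probability tends to zero. The triangle inequality for $f=\Pi f+(f-\Pi f)$ completes the proof. $\Box$

## Appendix D. Proof of Lemma 5

**Construction:** Choose a cube $B'\subset B$ with $\tau_-:=\min_{B'}\tau\ge(1-\epsilon)\tau_B$. Let $w$ be as in Lemma 4, and put $u=w1_\eta$.

Since $Ew^2\le d$, we have $0\le Ew-Eu\le\{d(1-E1_\eta)\}^{1/2}$ for every $N$. We can therefore choose first $\eta$, and then $N>4/(\epsilon\eta)$, so that $|Eu-\gamma_d|\le\epsilon\gamma_d$.

For $z\in B'$ and $a\in\{0,1/N,\ldots,1\}^d$, define
$$\lambda=(1-\epsilon)\tau_-\Big(\frac{2L}{nV}\Big)^{1/2},\qquad f_z=\lambda H_{u,z},\qquad f_z^a=\lambda H_{u1\{\theta\le a\},z}.$$
The two bounds on $f_z$ follow from (9). Write $\langle f,g\rangle=nP_n(fg/\sigma_0^2)$. By (9), (10) and (16),
$$\tfrac12\langle f_z^a,f_z^a\rangle\le\{(1-\epsilon)|a|_1+o(1)\}L.\tag{21}$$

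**Truncated likelihood ratio:** The likelihood ratio of $f_z$ against zero is
$$\Lambda_z=\exp\{\langle f_z,Y\rangle-\tfrac12\langle f_z,f_z\rangle\}.$$
Let $A_z$ be the event that $\langle f_z^a,Y-f_z\rangle\le L^{3/4}$ for all $a$. Under $Q_0=f_z$, these finitely many variables are centered and have variances $O(L)$. Hence $E_0\Lambda_z1_{A_z}\to1$ uniformly in $z$, where $E_0$ refers to $Q_0=0$.

Let $\bar\Lambda$ be the average of $\Lambda_z1_{A_z}$ over $B'$. It suffices to prove $E_0\bar\Lambda^2\le1+o(1)$. For then $\bar\Lambda\to1$ in $L^2$. The untruncated average dominates $\bar\Lambda$ and has mean one, so it converges to one in $L^1$.

**Classifying pairs:** For $z,z'\in B'$, define $b_i$ by $h^{b_i}=\max(h,|z_i-z_i'|)$. If some $b_i<\eta/2$, the supports of $f_z$ and $f_{z'}$ are disjoint, and $E_0\Lambda_z\Lambda_{z'}=1$. These pairs contribute at most one to $E_0\bar\Lambda^2$.

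Assign every other pair to the class $a$ with
$$a_i=\min\{1,(\lceil Nb_i\rceil+1)/N\}.$$
Then $b_i\le a_i\le b_i+2/N$. Thus $|a|_1\ge d\eta/2$, and the proportion of pairs in class $a$ is $O(h^{|a|_1-2d/N})$.

Suppose that $\theta\not\le a$, say $\theta_i>a_i$. Then $a_i<1$, so $\theta_i>b_i+1/N$ and $|z_i-z_i'|=h^{b_i}$. For large $n$, the supports of $\psi_\theta(\cdot-z)$ and $\psi_{\theta'}(\cdot-z')$ can meet only if $\theta_i'\le b_i+1/(2N)$. Their intersection then has volume
$$O\Big(\prod_jh^{\max(\theta_j,\theta_j')}\Big)=O(h^{1+1/(2N)}).$$
Consequently,
$$n\int|(f_z-f_z^a)f_{z'}|=O(n\lambda^2V^2h^{1+1/(2N)})=o(L).$$
Polarization in (10), applied after dividing the functions by $\lambda$, transfers this bound to the empirical inner product. Since $\sigma_0=\sigma_0(z)+o(1)$ on the support of $f_z-f_z^a$, we obtain
$$\langle f_z-f_z^a,f_{z'}\rangle=o(L).\tag{22}$$

**The second moment:** Bound $1_{A_z}$ by $\exp\{L^{3/4}-\langle f_z^a,Y-f_z\rangle\}$, and evaluate the Gaussian expectation. By (21) and (22), for a pair in class $a$,
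$$\begin{aligned}E_0\Lambda_z\Lambda_{z'}1_{A_z}&\le\exp\big\{L^{3/4}+\tfrac12\langle f_z^a,f_z^a\rangle+\langle f_z-f_z^a,f_{z'}\rangle\big\}\\&\le h^{-(1-\epsilon)|a|_1-o(1)}.\end{aligned}$$
Class $a$ therefore contributes at most $h^{\epsilon d\eta/2-2d/N-o(1)}$, which tends to zero by the choice of $N$. There are finitely many classes, so $E_0\bar\Lambda^2\le1+o(1)$. $\Box$

## Appendix E. Smooth link functions

**Lemma 6.** *If $g\in C^\infty(\mathbb R)$ and $Q\in D^{(k)}_M$, then $\|g\circ Q\|_v\le C(g,M,k,d)$.*

**Proof:** By uniform approximation and compactness of balls, we may assume that the measures on the knots have smooth densities. For a multi-index $\beta\le(k+1,\ldots,k+1)$, let $I(\beta)=\{i:\beta_i=k+1\}$. Taylor's formula in each variable gives
$$\|g\circ Q\|_v\le\sum_\beta\int|\partial^\beta(g\circ Q)(y_{I(\beta)},0)|\,dy_{I(\beta)}.$$
Derivatives of order at most $k$ of the univariate basis functions are bounded by one. Hence $|\partial^\beta Q(y)|\le m_\beta(y_{I(\beta)})$ for a function $m_\beta$ with integral at most $M$.

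By the chain rule, $\partial^\beta(g\circ Q)$ is a finite sum of terms $g^{(j)}(Q)\prod_{l=1}^j\partial^{\beta_l}Q$ with $\sum_l\beta_l=\beta$. The sets $I(\beta_l)$ are disjoint subsets of $I(\beta)$. Each term therefore has integral at most $M^j\sup_{[-M,M]}|g^{(j)}|$. $\Box$
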